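# Corrected Block Empirical Likelihood for Longitudinal Generalized Partially Linear Single-Index Models: Sharp Thresholds and a Wilks Theorem without Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Lu and Ran (2026) introduced a spline-profiled block empirical likelihood (BEL) for longitudinal generalized partially linear single-index models. They stated a chi-square limit for $n$ subjects with bounded cluster sizes, an identified index, and an undersmoothed spline of dimension $K=o(n^{1/2})$. We derive the asymptotic law of their statistic and show that the chi-square limit fails on part of this range. With a correct working covariance it holds if and only if $K=o(n^{1/3})$. With a misspecified one it holds for $K=o(n^{1/4})$, and beyond that order coverage can tend to zero along a subsequence. We then give a closed-form correction, free of sample splitting and extra tuning, whose limit is chi-square over the whole range. The limit is uniform over link functions, including constant ones, for which the index is not identified. The theory also allows diverging cluster sizes and, in identified models with a smooth least favorable direction, removes undersmoothing.

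## 1 Introduction

Repeated measurements on one subject are dependent, and marginal analyses usually handle this through generalized estimating equations with a working correlation (Liang and Zeger, 1986). The generalized partially linear single-index model (GPLSIM) of Carroll et al. (1997) lets part of the marginal mean be an unknown function of one linear combination of covariates. For the identity link, Chen et al. (2015) obtained normal limits for kernel estimators under both sparse and dense sampling. Ma (2012) treated large clusters in additive models.

Empirical likelihood (Owen, 2001) turns estimating equations into confidence regions. Zhu and Xue (2006) and Li et al. (2010) constructed bias-corrected versions for partially linear single-index models with independent and longitudinal data, respectively, and avoided undersmoothing. General plug-in theory is given by Hjort et al. (2009) and Bravo et al. (2020). The work closest to ours is Zhang et al. (2026), who profile out a spline approximation and treat each subject as a block. Their Theorem 3 asserts a Wilks limit. These analyses approximate the estimating function by a nondegenerate sum of independent terms.

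That approximation breaks down when the link function is flat, because the index score is proportional to its slope. Lee (2024) gave $C(\alpha)$ tests that keep their level in this situation by discarding directions in which the limiting score variance vanishes. Xu et al. (2026) gave an exact conditional test for independent observations with Gaussian predictors. In other semiparametric problems, Cattaneo et al. (2014, 2018) showed that a flexible first step leaves a non-negligible quadratic term. Matsushita and Otsu (2021) showed that jackknife empirical likelihood counts the variance of such a term twice, a first-order form of the bias of Efron and Stein (1981), and they modified the statistic accordingly.

In this paper we show that double counting also occurs in profile BEL, although no jackknife is used. It enters through the total derivative of the profiled mean. The two parts of that derivative also provide a remedy, since a cross-product of the associated scores estimates the correct variance. This yields a Wilks theorem with full degrees of freedom at every strength of identification, for nonlinear mean functions and misspecified working covariances. The same expansion gives sharp thresholds for the uncorrected statistic. It also covers growing cluster sizes, which Zhang et al. (2026) left open.

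Section 2 defines the statistics and Section 3 describes their computation. Section 4 contains the assumptions and results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Longitudinal GPLSIM

Subject $i=1,\dots,n$ contributes $(Y_{ij},x_{ij},z_{ij})$, $j=1,\dots,m_i$, with $x_{ij}\in\mathbb R^p$ and $z_{ij}\in\mathbb R^q$. The dimensions $p\ge0$ and $q\ge2$ are fixed. Put $N=\sum_i m_i$ and $M=\max_i m_i$. For a known inverse link $h$, the model is

$$\mathbb E(Y_{ij}\mid\text{covariates of subject }i)=h(\xi^0_{ij}),\qquad \xi^0_{ij}=x_{ij}^\top\beta_0+\eta_0(z_{ij}^\top\alpha_0).\tag{1}$$

We write $\alpha(\varphi)=(\sqrt{1-\|\varphi\|^2},\varphi^\top)^\top$, $\theta=(\beta^\top,\varphi^\top)^\top$ and $d=p+q-1$. Let $u_{ij}=z_{ij}^\top\alpha(\varphi)$ and $w_{ij}=\partial u_{ij}/\partial\varphi$. A vector $v\in\mathbb R^d$ is partitioned as $(v_\beta,v_\varphi)$.

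Observations are stacked into arrays with $N$ rows. A subscript $i$ selects the rows of subject $i$. For an $N\times N$ matrix $T$, the blocks are $T_{ii'}$, and $T^\circ$ is $T$ with its diagonal blocks set to zero. Scalar functions act entrywise, $\odot$ is the entrywise product, and $[f]=\mathrm{diag}(f)$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Sieve Approximation and Profile Estimating Equations

Let $B(u)\in\mathbb R^K$ be the cubic $B$-spline basis with quasi-uniform knots on a compact interval $\mathcal U$. The boundary pieces are continued polynomially outside $\mathcal U$. Let $B$ be the matrix with rows $B(u_{ij})^\top$. Its derivative in the direction $v$ is the matrix $\dot B_v$ with rows $(w_{ij}^\top v_\varphi)B'(u_{ij})^\top$.

Let $\sigma^2(\xi)$ be the working variance at mean $h(\xi)$, and let $W(\rho)=\mathrm{diag}\{R_i(\rho)^{-1}\}$ collect the inverse working correlations. With $a=h'/\sigma$ and $r(\xi)=\{Y-h(\xi)\}/\sigma(\xi)$, define

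$$\psi(\xi,\rho)=[a]Wr,\qquad J(\xi,\rho)=-\frac{\partial\psi}{\partial\xi^\top}=[a]W[a+r\odot\sigma'/\sigma]-[a'\odot Wr].\tag{2}$$

Given $\theta$ and an estimate $\hat\rho$, the spline coefficient $\hat\gamma$ solves

$$B^\top\hat\psi=0,\qquad \hat\psi=\psi(\hat\xi,\hat\rho),\qquad \hat\xi=X\beta+B\hat\gamma.\tag{3}$$

Put $\hat J=J(\hat\xi,\hat\rho)$, $\hat\Pi=B(B^\top\hat JB)^{-1}B^\top$, $\hat\Lambda=I-\hat\Pi\hat J$ and $\hat Dv=Xv_\beta+\dot B_v\hat\gamma$. Differentiating (3) with $\hat\rho$ held fixed gives

$$\frac{d\hat\xi}{d\theta^\top}=\hat E+\hat F,\qquad \hat E=\hat\Lambda\hat D,\qquad \hat Fv=B(B^\top\hat JB)^{-1}\dot B_v^\top\hat\psi.\tag{4}$$

For least squares this is the formula of Golub and Pereyra (1973), and dropping $\hat F$ is the approximation of Kaufman (1975). We obtain two subject scores,

$$g_i=(\hat E+\hat F)_i^\top\hat\psi_i,\qquad \tilde g_i=\hat E_i^\top\hat\psi_i.\tag{5}$$

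The first is the estimating function in equation (10) of Zhang et al. (2026). By (3), both sum to $\hat D^\top\hat\psi$.

### 2.3 Block Empirical Likelihood and Its Correction

The empirical log-likelihood ratio statistic of vectors $y_1,\dots,y_n$ has the dual form

$$\mathcal L\{y_i\}=2\sup_\lambda\sum_i\log(1+\lambda^\top y_i),\tag{6}$$

where $\lambda$ ranges over the values that make every argument positive. The BEL statistic of Zhang et al. (2026) is $\ell(\theta)=\mathcal L\{g_i\}$. We also write $\tilde\ell(\theta)=\mathcal L\{\tilde g_i\}$.

Let $\hat A_v=\hat\Lambda\dot B_v(B^\top\hat JB)^{-1}B^\top$, and define $\hat b\in\mathbb R^d$ and $\hat\Omega$ by

$$v^\top\hat b=\sum_i\hat\psi_i^\top(\hat A_v)_{ii}\hat\psi_i,\qquad \hat\Omega=\frac12\sum_i(\tilde g_ig_i^\top+g_i\tilde g_i^\top).\tag{7}$$

With $\bar g=n^{-1}\sum_ig_i$ and $\hat S=\sum_i(g_i-\bar g)(g_i-\bar g)^\top$, the **corrected BEL statistic** is

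$$\ell^*(\theta)=\mathcal L\{g_i^*\},\qquad g_i^*=\hat\Omega^{1/2}\hat S^{-1/2}(g_i-\bar g)+\bar g-\hat b/n.\tag{8}$$

We set $\ell^*=0$ if $\hat\Omega$ or $\hat S$ is not positive definite.

Subtracting $\hat b$ removes each subject's effect on the slope estimate in its own score, as in jackknife instrumental variables (Chao et al., 2012). Rescaling the centered scores follows an idea of Matsushita and Otsu (2021). To our knowledge, the cross-product $\hat\Omega$ of the two profile scores is new.

## 3 Algorithm

For a candidate $\theta$, the statistic is computed as follows.

1. Solve (3), and form $\hat\psi$ and the block-diagonal matrix $\hat J$.
2. Compute $g_i$ and $\tilde g_i$ from (4) and (5).
3. For each coordinate vector $v$, compute $v^\top\hat b=\sum_i\hat\psi_i^\top(\hat\Lambda\dot B_v)_i(B^\top\hat JB)^{-1}B_i^\top\hat\psi_i$.
4. Form $g_i^*$ and solve the concave problem (6).

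The confidence region collects those $\theta$ for which $\ell^*(\theta)$ is at most the chosen quantile of $\chi^2_d$. Each candidate needs one spline fit.

## 4 Asymptotic Theory

Unless stated otherwise, everything is evaluated at $\theta_0$. The distribution of the data, including $\theta_0$ and $\eta_0$, may change with $n$. The positive constants $c,C$ do not. The numbers $m_i$ and $K$ are nonrandom.

Let $\rho^\dagger$ be the limit of $\hat\rho$ and write $W=W(\rho^\dagger)$. Put $e=r(\xi^0)$, $\varepsilon=\psi(\xi^0,\rho^\dagger)$ and $\Gamma=[a(\xi^0)]W[a(\xi^0)]$. Let $\Sigma$ be the covariance matrix of $\varepsilon$ given the covariates. Let $\eta^*=B(\cdot)^\top\gamma^*$ be the spline approximation to $\eta_0$ in (A.1), and put $Dv=Xv_\beta+\dot B_v\gamma^*$. Define

$$\Pi=B(B^\top\Gamma B)^{-1}B^\top,\quad \Lambda=I-\Pi\Gamma,\quad l_v=\Lambda Dv,\quad A_v=\Lambda\dot B_v(B^\top\Gamma B)^{-1}B^\top.\tag{9}$$

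With $A_v^{\rm s}=A_v^\circ+A_v^{\circ\top}$, define vectors $\zeta,b$ and symmetric matrices $L,Q$ by

$$\begin{aligned}v^\top\zeta&=l_v^\top\varepsilon+\varepsilon^\top A_v^\circ\varepsilon,& v^\top b&=\mathrm{tr}(A_v\Sigma),\\ v^\top Lv&=l_v^\top\Sigma l_v,& v^\top Qv&=\tfrac12\mathrm{tr}(A_v^{\rm s}\Sigma A_v^{\rm s}\Sigma).\end{aligned}\tag{10}$$

Given the covariates, $\zeta$ has mean zero and covariance $\Omega=L+Q$.

### 4.1 Assumptions

Let $(x,u,w)$ denote the covariates of a visit chosen uniformly from the $N$ visits. We call the model *identified* if $\mathbb E\,\mathrm{Var}\{(x^\top,\eta_0'(u)w^\top)^\top\mid u\}\succeq cI$. Let $D^0$ be the matrix with rows $(x_{ij}^\top,\eta_0'(u_{ij})w_{ij}^\top)$.

**Assumption 1** (Sampling). Subjects are independent and (1) holds. The covariates are bounded by $C$, and $\|\varphi_0\|\le1-c$.

**Assumption 2** (Errors). Given the covariates, $\mathbb Ee_{ij}^4\le C$, $\mathrm{Var}(e_i)\succeq cI$, and $\mathbb E(t^\top e_i)^4\le\tau^2\|t\|^4$ for all $t$. Here $\tau=\tau_n$ satisfies $1\le\tau\le CM$.

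**Assumption 3** (Mean and variance functions). A fixed compact interval contains every $\xi^0_{ij}\pm c$. On it, $h\in C^3$, $\sigma\in C^2$, and neither $h'$ nor $\sigma$ vanishes.

**Assumption 4** (Smoothness). For some $s\in\{2,3,4\}$, the function $\eta_0$ and its first $s$ derivatives are continuous and bounded by $C$ on $\mathcal U$.

**Assumption 5** (Design). The variable $u$ takes values in $\mathcal U$ and has a density between $c$ and $C$ there. Also $\mathbb E\,\mathrm{Var}(x\mid u)\succeq cI$ and $\mathbb E\,\mathrm{Var}(w\mid u)\succeq cI$.

**Assumption 6** (Working correlation). Near $\rho^\dagger$, which has fixed dimension, $W(\rho)$ and its partial derivatives of orders one and two have absolute row sums at most $C$. Moreover $W\succeq cI$ and $\|\hat\rho-\rho^\dagger\|=o_P\{(MN)^{-1/4}\}$.

**Assumption 7** (Growth). We have $K\to\infty$ and $\tau^2MK^2(1+NK^{-2s})^2/N\to0$, and one of the following holds.

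(a) $\tau=O(1)$, $M=o(K^2)$ and $NK^{-2s}\to0$.

(b) The model is identified, and $\tau=O(1)$ or $\tau^2K^3=O(N)$. In addition, either $NK^{-2s}\to0$, or $NK^{-2s-2}\to0$ and some $\phi:\mathcal U\to\mathbb R^d$, with supremum norm and Lipschitz constant at most $C$, satisfies

$$\mathbb E\{(D^0-\Phi)^\top\Gamma\,(f(u_{ij}))_{ij}\}=0\quad\text{for all bounded }f,\tag{11}$$

where $\Phi$ has rows $\phi(u_{ij})^\top$.

The number $\tau$ measures within-subject dependence. The choice $\tau\asymp M$ permits arbitrary dependence, while $\tau=O(1)$ covers bounded clusters and, for example, errors with a bounded range of dependence. For bounded clusters, Assumption 7(a) reduces to $K^2/n\to0$ and $\sqrt nK^{-s}\to0$. These are the rates of Zhang et al. (2026), but their identification assumption is absent. Assumption 7(b) admits the estimation-optimal order $K\asymp n^{1/(2s+1)}$. For equal cluster sizes and $s=4$, it admits $M=o(n^3)$ when $\tau=O(1)$, and $M=o(n^{1/3})$ under arbitrary dependence. We take $s\le4$ because cubic splines gain nothing from further smoothness.

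Some regularity conditions are stronger than those listed by Zhang et al. (2026). We condition on all covariates of a subject in (1), the usual requirement for nondiagonal working correlations (Pepe and Anderson, 1994). We also use conditional moment bounds, more derivatives of $h$ and $\sigma$, and a rate for $\hat\rho$. The matrix conditions in Assumption 6 hold for independence and AR(1) at any cluster size, and for exchangeable correlation when $M$ is bounded.

### 4.2 Main Results

For a small constant $c_0$, equation (3) has, with probability tending to one, exactly one solution with $\|\hat\xi-\xi^0\|_\infty\le c_0$ (Lemma 5). All statistics refer to this solution.

**Lemma 1** (Expansion of the subject scores). *Under Assumptions 1–7, $\Omega^{-1/2}\zeta\Rightarrow\mathcal N(0,I_d)$, and this also holds conditionally on the covariates, in probability. Each of the following is $o_P(1)$:*

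$$\Omega^{-1/2}\Big(\sum_ig_i-b-\zeta\Big),\qquad \Omega^{-1/2}(\hat b-b),\qquad \max_i\big(\|\Omega^{-1/2}g_i\|+\|\Omega^{-1/2}\tilde g_i\|\big),$$

$$\Omega^{-1/2}\Big(\sum_ig_ig_i^\top-L-2Q\Big)\Omega^{-1/2},\qquad \Omega^{-1/2}(\hat\Omega-L-Q)\Omega^{-1/2}.$$

**Remark 1.** The quadratic part of $\zeta$ comes from noise in the estimated slope. For $\tau=O(1)$, its variance has exact order $K^3$ in every index direction. It therefore keeps the score nondegenerate when the true slope vanishes. The uncorrected statistic counts this variance twice and ignores the mean $b$.

**Theorem 1** (Wilks phenomenon for corrected BEL). *Under Assumptions 1–7,*

$$\ell^*(\theta_0)\Rightarrow\chi^2_d.$$

**Remark 2.** The theorem holds along every admissible sequence of distributions. Coverage therefore converges to the nominal level uniformly over any class with common constants and rates. Under Assumption 7(a), such a class may contain constant and nearly constant $\eta_0$. It may also contain linear $\eta_0$ with $x=w$, where the linear and index effects are confounded.

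**Theorem 2** (Asymptotic law of uncorrected BEL). *Let $Z\sim\mathcal N(0,I_d)$ be independent of the data. Under Assumptions 1–7, for every $t>0$,*

$$\mathbb P\{\ell(\theta_0)\le t\}-\mathbb P\{(\Omega^{1/2}Z+b)^\top(L+2Q)^{-1}(\Omega^{1/2}Z+b)\le t\}\to0.$$

We call the working covariance *correct* if, given the covariates, $\mathrm{Var}(e_i)=\sigma_0^2R_i(\rho^\dagger)$ for a constant $\sigma_0^2$.

**Theorem 3** (Sharp thresholds). *In (i) and (ii), let Assumptions 1–7 hold.*

*(i) If the model is identified and $\tau^2K^4/N\to0$, then $\ell(\theta_0)=\ell^*(\theta_0)+o_P(1)\Rightarrow\chi^2_d$.*

*(ii) Suppose the working covariance is correct. Then $\tilde\ell(\theta_0)\Rightarrow\chi^2_d$. If the model is identified,*

$$\ell(\theta_0)\Rightarrow\chi^2_d\quad\text{if and only if}\quad K^3/N\to0,$$

*and in that case $\ell(\theta_0)=\ell^*(\theta_0)+o_P(1)$. With or without identification, if $N\|\eta_0'\|_\infty^2=o(K^3)$, then $\ell(\theta_0)\Rightarrow\chi^2_p+\frac12\chi^2_{q-1}$, with independent summands.*

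*(iii) Let $K^4/n\to\infty$ and $K^2/n\to0$. There is an identified model, not depending on $n$ and with $m_i=1$, that satisfies both our assumptions and those of Zhang et al. (2026), and for which*

$$\liminf_{n\to\infty}\mathbb P\{\ell(\theta_0)\le t\}=0\quad\text{for every }t.$$

**Remark 3.** Parts (ii) and (iii) show that Theorem 3 of Zhang et al. (2026) does not hold as stated. The gap is in the proof of their Lemma 4, where a term of order $\sqrt{K/n}$ is treated as $o_P(n^{-1/2})$. Part (i) and the sufficiency half of (ii) establish their joint limit on smaller ranges of $K$ and extend it to growing clusters. On those ranges the correction changes the statistic by $o_P(1)$, so it loses no power against contiguous alternatives. The result for $\tilde\ell$ is an asymptotic relative of the exact Gaussian test of Milliken and Graybill (1970).

For subvectors, write $\theta=(\theta_1^\top,\theta_2^\top)^\top$ after reordering, with $\dim\theta_1=d_1$. Put

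$$\hat{\mathcal I}=\hat E^\top[a(\hat\xi)]W(\hat\rho)[a(\hat\xi)]\hat E,\qquad \hat{\mathcal C}=(I_{d_1},-\hat{\mathcal I}_{12}\hat{\mathcal I}_{22}^{-1}).$$

**Theorem 4** (Subvectors). *Let Assumptions 1–7 hold.*

*(i) Suppose $\theta_2$ consists of coordinates of $\beta$. Move the corresponding columns of $X$ into $B$, so that (3) also estimates $\theta_2$. The resulting statistic satisfies $\ell^*(\theta_{1,0})\Rightarrow\chi^2_{d_1}$.*

*(ii) Let $\theta_2$ be any subvector. Suppose the model is identified, $\tau=O(1)$, $K^3/N\to0$ and $NK^{-2s}\to0$. Let $\tilde\theta_2=\theta_{2,0}+O_P(N^{-1/2})$ be an estimator rounded to the lattice $N^{-1/2}\mathbb Z^{d-d_1}$. Then $\mathcal L\{\hat{\mathcal C}g_i^*\}$, evaluated at $(\theta_{1,0},\tilde\theta_2)$, converges in distribution to $\chi^2_{d_1}$.*

**Remark 4.** Part (i) gives confidence regions for the index alone without assuming identification. Part (ii) uses Neyman's $C(\alpha)$ projection and Le Cam's discretization; for the latter see van der Vaart (1998, Section 5.7). Both parts plug in the nuisance coordinates. We make no claim about the statistic obtained by minimizing over them.

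## 5 Conclusion

The profile score of a longitudinal GPLSIM contains a quadratic term. For bounded clusters, its mean and variance produce the thresholds $n^{1/4}$ and $n^{1/3}$ for uncorrected BEL. Both can be estimated from the fit already computed. The corrected statistic is chi-square for $K=o(n^{1/2})$ under the stated conditions, whether or not the index is identified.

Our results are asymptotic and concern calibration. We have not studied finite-sample behavior numerically, and we do not claim efficiency when the quadratic term dominates. Data-driven $K$ is not covered. Asymptotically exact inference on $\beta$ alone under an unidentified index also remains open, although projecting the joint region gives a conservative answer.

## Appendix A Proofs

Assumptions 1–7 are in force. Put $\kappa=K/N$, $\varsigma^2=1+NK^{-2s}$ and $\delta=\xi^0-X\beta_0-B\gamma^*$. Then $\varsigma^2\tau K\sqrt{M/N}\to0$. Let the columns of $U$ be an orthonormal basis of the column space of $B$, and let $P=UU^\top$. We have $cI\preceq\Gamma\preceq CI$ and $cI\preceq\Sigma\preceq C\tau I$. We use the identities $\Lambda B=0$, $B^\top\Gamma\Lambda=0$ and $\Lambda^2=\Lambda$ repeatedly.

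We need standard facts about $B$-splines (Schumaker, 2007, Chapters 4 and 6). The eigenvalues of $\int B(u)B(u)^\top du$ have order $1/K$, and $\|\int B'(u)B'(u)^\top du\|\le CK$. For a suitable $\gamma^*$,

$$cK^k\le\|B^{(k)}(u)\|\le CK^k\quad(k\le3),\qquad \|\eta^{*(k)}-\eta_0^{(k)}\|_\infty\le CK^{k-s}\quad(k\le2).\tag{A.1}$$

For the lower bound, Marsden's identity represents $t\mapsto(t-u)^k$, on the knot interval containing $u$, by four $B$-splines with coefficients $O(K^{-k})$. Differentiating $k$ times gives the bound.

### A.1 Auxiliary Lemmas

**Lemma 2** (Design). *The rows of $B$ and $D$ are bounded, those of $\dot B_v$ have norm at most $CK\|v_\varphi\|$, and $\|\delta\|_\infty\le C\varsigma N^{-1/2}$. With probability tending to one, (i) and (ii) hold for all $v$.*

*(i) The eigenvalues of $B^\top B$ have order $N/K$, and $\|\dot B_v\|^2\le CNK\|v_\varphi\|^2$.*

*(ii) $\|(I-P)\dot B_v\|_F^2\ge cNK^2\|v_\varphi\|^2$ and $\|(I-P)Xv_\beta\|^2\ge cN\|v_\beta\|^2$. In an identified model, $\|(I-P)Dv\|^2\ge cN\|v\|^2$.*

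*(iii) Either $\|\delta\|\to0$, or the model is identified and $\|\delta^\top\Gamma\Lambda D\|=o_P(\sqrt N)$.*

*Proof.* The first sentence follows from (A.1). Since $\sum_im_i^2\le MN$, a sum over visits of subject-specific terms with bounded Frobenius norm differs from its mean by $O_P(\sqrt{MN})$ in that norm. Apply this to $B(u)B(u)^\top$ and $K^{-2}B'(u)B'(u)^\top$. As $\sqrt{MN}=o(N/K)$, part (i) follows.

For (ii), let $f$ be a bounded scalar function of a visit's covariates, and let $k(u)$ be a vector function with $c\le\|k(u)\|\le C$. Let $T$ have rows $fk(u)^\top$, and let $\tilde T$ have rows $\{f-\mathbb E(f\mid u)\}k(u)^\top$. Then $B^\top\tilde T$ has mean zero, so $\|P\tilde T\|_F^2=O_P(MK)=o_P(N)$. Hence

$$\mathrm{tr}\{\tilde T^\top(I-P)T\}=N\,\mathbb E\{\mathrm{Var}(f\mid u)\|k(u)\|^2\}+o_P(N).$$

Since $\|\tilde T\|_F\le C\sqrt N$, the Cauchy–Schwarz inequality gives $\|(I-P)T\|_F\ge c\sqrt N$ whenever $\mathbb E\,\mathrm{Var}(f\mid u)\ge c$. For unit direction vectors, take $(f,k)$ equal to $(w^\top v_\varphi,B'/K)$, to $(x^\top v_\beta,1)$ and to $(x^\top v_\beta+\eta^{*\prime}(u)w^\top v_\varphi,1)$. Each remainder is a quadratic form in a vector of fixed dimension, so the bounds are uniform in $v$.

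For (iii), only the case involving (11) needs proof. Put $T=D^0-\Phi$. The entries of $D-D^0$ are $O(1/K)$, and $\phi$ is within $O(1/K)$ of a spline. Thus $\|\Lambda D-\Lambda T\|\le C\sqrt N/K$, which contributes $O(NK^{-s-1})=o(\sqrt N)$. By (11), $\delta^\top\Gamma T$ and $B^\top\Gamma T$ have mean zero. They are therefore $O_P(\varsigma\sqrt M)$ and $O_P(\sqrt{MN})$, respectively. It follows that $\|\delta^\top\Gamma\Lambda T\|=O_P(\varsigma\sqrt{MK})=o_P(\sqrt N)$. ∎

From now on we work on the event in Lemma 2(i)–(ii). Expectations are conditional on the covariates unless stated otherwise. The moment bounds below are uniform on this event, so the resulting stochastic orders also hold unconditionally.

Suppose $f$ and $f'$ are obtained from $e$ by multiplying by covariate-dependent block-diagonal matrices with bounded absolute row and column sums. The vector $\varepsilon$ is one example. Their entries have bounded fourth moments, and for any covariate-dependent matrix $G$ of suitable size,

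$$\mathbb E\|G^\top f\|^4\le C\tau^2\|G\|_F^4,\qquad \mathbb E(f^\top G^\circ f')^2\le C\tau^2\|G\|_F^2.\tag{A.2}$$

For a single column, the first bound follows from Assumption 2 and independence across subjects. Minkowski's inequality extends it to matrices. The second holds because terms from different unordered pairs of subjects are uncorrelated.

**Lemma 3** (Orders of magnitude). *For all $v$,*

$$cK^3\|v_\varphi\|^2\le v^\top Qv\le C\tau^2K^3\|v_\varphi\|^2,\qquad |v^\top b|\le C\tau K^2\|v_\varphi\|.\tag{A.3}$$

*Also $\Omega\succeq c\min(N,K^3)I$, and $L\succeq cNI$ in an identified model.*

*Suppose $v^\top\Omega v=1$, and write $l=l_v$, $A=A_v$ and $\nu=K\|v_\varphi\|$. Then $A=\nu VU^\top$ for a matrix $V$ with $\Lambda V=V$. The matrix $\bar U=(U,V)$ has bounded operator norm and squared row norms at most $C\kappa$. Moreover*

$$\|l\|\le C,\qquad \tau\max_i\|l_i\|\to0,\qquad \tau\nu\sqrt K\le C,\qquad \tau\nu\varsigma^2\to0.\tag{A.4}$$

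*Proof.* We use the notation $l,A,\nu$ for arbitrary $v$ at first. By Lemma 2(i), the rows of $U$ have squared norm at most $C\kappa$. The matrix $\dot B_v(B^\top\Gamma B)^{-1}B^\top$ has operator norm at most $C\nu$ and row norms at most $C\nu\sqrt\kappa$. The same is true after left multiplication by $\Pi\Gamma$. This gives the factorization with $V=AU/\nu$, or $V=0$ if $\nu=0$. Since $A$ has rank at most $K$, the upper bounds in (A.3) follow.

Because $(I-P)\Lambda=I-P$, Lemma 2 gives $\|A\|_F^2\ge cK^3\|v_\varphi\|^2$. Because $A\Gamma A=0$,

$$\|\Gamma^{1/2}(A+A^\top)\Gamma^{1/2}\|_F^2=2\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2.$$

Also $A_{ii}=(AU)_iU_i^\top$, so

$$\sum_i\|A_{ii}\|_F^2\le CM\kappa\|A\|_F^2.\tag{A.5}$$

As $M\kappa\to0$, these facts give the lower bound in (A.3). Next,

$$\|l\|\ge\|(I-P)Dv\|\ge\sqrt N(c\|v_\beta\|-C\|v_\varphi\|).$$

Together with (A.3) and Lemma 2(ii), this proves the lower bounds on $\Omega$ and $L$.

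Now let $v^\top\Omega v=1$. Then $\|l\|\le C$ and $\nu\le CK^{-1/2}$. Also $\|l_i\|^2\le C(M+M\kappa N)\|v\|^2\le CMK\|v\|^2$. Under Assumption 7(a), (A.4) follows from $\|v\|^2\le C/\min(N,K^3)$. Under Assumption 7(b), it follows from $\|v\|^2\le C/N$ and $\nu\le C\min(K^{-1/2},K/\sqrt N)$. ∎

Below, $v=\Omega^{-1/2}v_0$ for a fixed unit vector $v_0$. By (A.2),

$$\sum_i\mathbb E\|\bar U_i^\top\varepsilon_i\|^4\le\frac{C\tau^2MK^2}{N}\to0,\qquad \Big\|\sum_i\bar U_i^\top\varepsilon_i\varepsilon_i^\top\bar U_i\Big\|=O_P(\tau).\tag{A.6}$$

For the second statement, the mean has norm $O(\tau)$, and the first statement bounds the expected squared Frobenius norm of the deviation.

**Lemma 4** (Linear-quadratic forms). *Let $T=T^\circ$ depend only on the covariates. Suppose $\tau\|T\|_F\le C$ and $\tau\|T\|\to0$, and that the block rows and columns satisfy $\tau\max_i(\|T_{i\cdot}\|_F+\|T_{\cdot i}\|_F)\to0$. Put $\chi_i(T)=\varepsilon_i^\top(l+T\varepsilon)_i$. For any two such matrices $T,T'$,*

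$$\sum_i\mathbb E\chi_i(T)^4\to0,\qquad \sum_i\chi_i(T)\chi_i(T')=l^\top\Sigma l+\mathrm{tr}(T^\top\Sigma T'\Sigma)+o_P(1).$$

*The matrices $A^\circ$ and $A^{\rm s}$ satisfy these conditions, and $v^\top\zeta\Rightarrow\mathcal N(0,1)$.*

*Proof.* The vector $(T\varepsilon)_i$ is independent of $\varepsilon_i$. Applying (A.2) twice gives

$$\sum_i\mathbb E\chi_i^4\le C\tau^2\sum_i(\|l_i\|^4+\tau^2\|T_{i\cdot}\|_F^4)\to0.$$

By polarization, using $(T+T')/2$, it suffices to treat $T'=T$. Let $Z_i=\chi_i^2-\mathbb E(\chi_i^2\mid\varepsilon_{i'},i'\ne i)$. Each component in the Hoeffding decomposition of $Z_i$ involves at most three subjects, one of which is $i$. A given set of subjects thus occurs in at most three of the $Z_i$. By orthogonality, $\mathbb E(\sum_iZ_i)^2\le3\sum_i\mathbb EZ_i^2\to0$.

The remaining part of $\sum_i\chi_i^2$ is $(l+T\varepsilon)^\top\Sigma(l+T\varepsilon)$, which has the required mean. Its linear term has variance at most $C\tau^2\|T\|^2$, because $l^\top\Sigma l\le1$. By (A.2), its off-diagonal quadratic term has variance at most $C\tau^4\|T\|^2\|T\|_F^2$. Its block-diagonal term has variance at most $C\tau^4\sum_i\|T_{\cdot i}\|_F^4$. All three tend to zero.

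The block rows and columns of $A$ have Frobenius norm at most $C\nu\sqrt{M\kappa}$, and $\|A^\circ\|\le2\|A\|\le C\nu$. Hence (A.4) verifies the conditions for $A^\circ$ and $A^{\rm s}$.

For the normal limit we use the martingale approach to quadratic forms, as in de Jong (1987). Let $T$ be the block lower triangular part of $A^{\rm s}$. Only the condition on $\|T\|$ needs checking, and we use a classical truncation argument (see Gohberg and Krein, 1970). Put $S=T-T^\top$. Expanding $\mathrm{tr}(A^{\rm s}+S)^4=16\,\mathrm{tr}\,T^4=0$ gives

$$\mathrm{tr}(A^{\rm s})^4+\mathrm{tr}\,S^4=-4\,\mathrm{tr}\{(A^{\rm s})^2S^2\}-2\,\mathrm{tr}(A^{\rm s}S)^2.$$

Hölder's inequality yields $\|S\|_{(4)}\le\sqrt6\|A^{\rm s}\|_{(4)}$ for the Schatten 4-norm. Thus $\tau^2\|T\|^2\le C\tau^2\|A^{\rm s}\|\|A^{\rm s}\|_F\to0$.

The $\chi_i(T)$ are martingale differences with sum $v^\top\zeta$, whose variance is one. We have shown that $\mathbb E\max_i\chi_i^2\to0$ and that $\sum_i\chi_i^2\to1$ in probability. These two conditions imply a standard normal limit (McLeish, 1974, Theorem 2.3). ∎

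**Lemma 5** (Inner fit). *Put $\tilde\varepsilon=\varepsilon+\Gamma\delta$ and $H=(U,V,l)$. For a small constant $c_0$, with probability tending to one, (3) has exactly one solution with $\|\hat\xi-\xi^0\|_\infty\le c_0$. It satisfies $\|\hat\xi-\xi^0\|_\infty=o_P(1)$ and $B(\hat\gamma-\gamma^*)=\Pi\tilde\varepsilon+\hat y$ with $\|\hat y\|=o_P(1)$. Furthermore*

$$\|H^\top(\hat\psi-\Lambda^\top\tilde\varepsilon)\|=o_P(1),\quad \|U^\top(\hat J-\Gamma)H\|_F=o_P(\tau^{-1}),\quad \|\hat\psi-\varepsilon\|_4=o_P(M^{-1/4}).\tag{A.7}$$

*Proof.* For $y$ in the column space of $B$ with $\|y\|\le1$, put $\omega=\Pi\tilde\varepsilon+y-\delta$. Then $\xi^0+\omega$ has the form $X\beta_0+B\gamma$. All bounds below are uniform in $y$. Write $\Delta=\|\hat\rho-\rho^\dagger\|$, $e^+=\mathbf 1+|e|$ and $\bar e=(I+|W|)e^+$, with entrywise absolute values. Note that $\|H\|\le C$, $\|H\|_F^2\le CK$ and $\|\bar e\|_4^4=O_P(N)$.

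*Step 1: a fourth-power bound.* Each entry of $\Pi^\circ\varepsilon$ is independent of the corresponding entry of $\bar e$. By (A.2), $\mathbb E\|\Pi^\circ\varepsilon\odot\bar e\|_4^4\le CN\tau^2\kappa^2$. By (A.6),

$$\|\omega-\Pi^\circ\varepsilon\|_\infty\le C\sqrt\kappa\,\big(\varsigma+\max_i\|U_i^\top\varepsilon_i\|\big)=O_P(\varsigma\sqrt\kappa).$$

Thus $\|\omega\odot\bar e\|_4^2=O_P\{(\tau+\varsigma^2)K/\sqrt N\}$, and Assumptions 6 and 7 give

$$\|\omega\odot\bar e\|_4+\Delta\|\bar e\|_4=o_P(M^{-1/4}).\tag{A.8}$$

In particular $\|\omega\|_\infty=o_P(1)$. Matrices with bounded absolute row and column sums are bounded on $\ell_4$. Hence $\|\psi(\xi^0+\omega,\hat\rho)-\varepsilon\|_4$ is at most a constant times the left side of (A.8).

*Step 2: the Jacobian at the truth.* Let $J^0=J(\xi^0,\rho^\dagger)$. By (2), $J^0-\Gamma$ is a sum of two terms $T[f]$, where $f$ is as in (A.2) and $T$ is block diagonal with bounded absolute row and column sums. For covariate-dependent matrices $G_1,G_2$ with rows $G_{1,ij},G_{2,ij}$, (A.2) implies

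$$\mathbb E\|G_1^\top[f]G_2\|_F^2\le C\tau\sum_{i,j}\|G_{1,ij}\|^2\|G_{2,ij}\|^2.$$

Using $\tau\le CM$, we obtain

$$\|U^\top(J^0-\Gamma)H\|_F+\|H^\top(J^0-\Gamma)U\|_F=O_P(K\sqrt{\tau/N})=o_P\{(\tau\varsigma)^{-1}\},\tag{A.9}$$

and $\|H^\top(J^0-\Gamma)\delta\|=O_P(\varsigma\sqrt{\tau\kappa})=o_P(1)$.

Next consider $H^\top T(f\odot\Pi\varepsilon)$. If $t_k$ is the $k$th column of $T^\top H$, the part involving $\Pi^\circ$ has coordinates $f^\top[t_k]\Pi^\circ\varepsilon$. Its expected squared norm is at most $C\tau^2K\kappa\to0$. The entries of $\Pi$ are $O(\kappa)$, so the other part is controlled by

$$\mathbb E\|f\odot(\Pi-\Pi^\circ)\varepsilon\|^2\le C\tau NM\kappa^2\to0.$$

Since $\Pi\Gamma\delta+y$ lies in the range of $U$ and has norm $O(\varsigma)$, we conclude that $\|H^\top(J^0-\Gamma)\omega\|=o_P(1)$.

*Step 3: nonlinear terms.* For a matrix $T$, let $\pi(T)=(|T|+|T|^\top)\mathbf 1$. Then $\|U^\top T\|_F\le C\sqrt\kappa\|\pi(T)\|$ and $|t^\top Tt|\le t^\top[\pi(T)]t$. Take $T=J(\xi^0+\omega,\rho^\dagger)-J^0$. By (2) and Assumption 3, entrywise,

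$$|T|\le C(G+[G\mathbf 1]),\qquad G=[|\omega|]\,|W|\,[e^+]+|W|\,[|\omega|\odot e^+].$$

Hölder's inequality gives

$$\|\pi(T)\|\le C\|\omega\|_4\|\bar e\|_4,\qquad \pi(T)\le C\|\omega\|_\infty\bar e,\qquad \big\||T||\omega|\big\|\le C\|\omega\odot\bar e\|_4^2.\tag{A.10}$$

These deterministic bounds hold for every vector $\omega$ of small supremum norm. Replacing $\rho^\dagger$ by $\hat\rho$ changes $J$ by a matrix $T'$ with $\|\pi(T')\|\le C\Delta\|\bar e\|_4^2$. By (A.8),

$$\|U^\top\{J(\xi^0+\omega,\hat\rho)-J^0\}\|_F=o_P\{\sqrt\kappa\,(N/M)^{1/4}\}=o_P(\tau^{-1}),$$

where we used $\tau^4K^2/(NM)\le C\tau^2MK^2/N$. With (A.9), this proves the middle bound in (A.7) uniformly in $y$.

Integrating the last bound in (A.10) along a segment gives $\|\psi(\xi^0+\omega,\rho^\dagger)-\varepsilon+J^0\omega\|=o_P(1)$. Replacing $\rho^\dagger$ by $\hat\rho$ adds $[a(\xi^0)]\{W(\hat\rho)-W\}e$ and a vector of norm at most $C\Delta\|\omega\|_4\|\bar e\|_4=o_P(1)$. By Taylor expansion in $\rho$ and (A.2), the product of $H^\top$ with the former is $O_P(\Delta\sqrt{\tau K}+\Delta^2\sqrt N)=o_P(1)$. Since $\varepsilon-\Gamma\omega=\Lambda^\top\tilde\varepsilon-\Gamma y$, Step 2 now yields

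$$\sup_{\|y\|\le1}\|H^\top\{\psi(\xi^0+\omega,\hat\rho)-\Lambda^\top\tilde\varepsilon+\Gamma y\}\|=o_P(1).\tag{A.11}$$

*Step 4: existence and uniqueness.* By (A.11), $U^\top\psi=-U^\top\Gamma y+o_P(1)$. So $y^\top\psi<0$ on the sphere $\|y\|=1$ with probability tending to one, and Brouwer's theorem gives a root $\hat y$. The same relation shows that $\|\hat y\|=o_P(1)$. This establishes (A.7).

On the convex set $\|\xi-\xi^0\|_\infty\le c_0$, (A.9), (A.10) and the bound on $T'$ give, for all unit vectors $t$,

$$t^\top U^\top J(\xi,\hat\rho)Ut\ge c-Cc_0\|U^\top[\bar e]U\|-o_P(1).$$

Here $\|U^\top[\bar e]U\|\le C+O_P(\kappa\sqrt{MN})=C+o_P(1)$. For small $c_0$, the inner estimating map is therefore strictly monotone on this set, and the root is unique. ∎

**Lemma 6** (Quadratic approximation). *Suppose vectors $y_i$ of fixed dimension satisfy $\sum_iy_iy_i^\top=I+o_P(1)$ and $\max_i\|y_i\|=o_P(1)$. Put $t=\sum_iy_i$. For each fixed $R>0$,*

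$$\min(\mathcal L\{y_i\},R)=\min(\|t\|^2,R)+o_P(1).$$

*Proof.* This is the usual expansion (Owen, 2001), arranged so that $t$ need not be bounded. Uniformly over $\|\lambda\|\le\sqrt R+1$, the objective in (6) equals $2\lambda^\top t-\|\lambda\|^2+o_P(1)$. If $\|t\|^2\le R$, its value at $t$ exceeds its values on the boundary sphere by at least $1-o_P(1)$. Concavity then places the maximum inside the ball, where it equals $\|t\|^2+o_P(1)$. If $\|t\|^2>R$, the choice $\lambda=\sqrt R\,t/\|t\|$ gives a value of at least $R-o_P(1)$. ∎

### A.2 Proofs of Theorems

**Proof of Lemma 1.** By the Cramér–Wold device and polarization, it suffices to treat each direction $v=\Omega^{-1/2}v_0$. Lemma 4 gives the normal limit.

*The sum.* By Lemma 5,

$$\Lambda\hat Dv=l+A(\tilde\varepsilon+\Gamma\hat y).$$

This equals $Ht$ with $\|t\|=O_P(1)$, because $\nu\|\bar U^\top\tilde\varepsilon\|=O_P\{\nu(\sqrt{\tau K}+\varsigma)\}=O_P(1)$. By (3) and (A.7),

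$$v^\top\sum_ig_i=(\Lambda\hat Dv)^\top\hat\psi=(\Lambda\hat Dv)^\top\tilde\varepsilon+o_P(1).$$

The term containing $\hat y$ is $o_P(1)$. The terms containing both $A$ and $\delta$ are $O_P(\sqrt\tau\nu\varsigma+\nu\varsigma^2)=o_P(1)$. By (A.6), $\sum_i\varepsilon_i^\top A_{ii}\varepsilon_i=v^\top b+o_P(1)$. Therefore

$$v^\top\sum_ig_i=v^\top\zeta+v^\top b+l^\top\Gamma\delta+o_P(1).\tag{A.12}$$

Lemma 2(iii) shows that $l^\top\Gamma\delta=o_P(1)$. This is the only use of that part of Lemma 2.

*The mean correction.* By (A.7), $\|\hat\Pi\|=O_P(1)$. We have $\hat A_v=\hat\Lambda A\Gamma\hat\Pi$, and

$$\hat\Lambda V=V-\hat\Pi(\hat J-\Gamma)V,\qquad U^\top\Gamma\hat\Pi=U^\top-U^\top(\hat J-\Gamma)\hat\Pi.$$

Hence $\hat A_v-A=\nu\bar UR\bar U^\top$ for a matrix $R$ with $\|R\|_F=o_P(1)$. Also

$$\sum_i\|\bar U_i^\top(\hat\psi_i-\varepsilon_i)\|^2\le CM\kappa\sqrt N\,\|\hat\psi-\varepsilon\|_4^2=o_P(1).\tag{A.13}$$

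Thus $\hat\Xi=\sum_i\bar U_i^\top\hat\psi_i\hat\psi_i^\top\bar U_i$ has operator norm $O_P(\tau)$ by (A.6). Replacing $\hat A_v$ by $A$ in (7) costs at most $\nu\|R\|_F\sqrt{2K}\|\hat\Xi\|$, which is $o_P(1)$ by (A.4). By (A.13) and the Cauchy–Schwarz inequality, then replacing $\hat\psi$ by $\varepsilon$ costs $o_P(\nu\sqrt{\tau K})=o_P(1)$. So $v^\top\hat b=v^\top b+o_P(1)$.

*The individual scores.* Equations (3) and (4) give

$$\hat Ev=\Lambda\hat Dv-\hat\Pi(\hat J-\Gamma)\Lambda\hat Dv,\qquad \hat Fv=A^\top\hat\psi-\hat\Pi(\hat J-\Gamma)A^\top\hat\psi.$$

By (A.7), $\|V^\top(\hat\psi-\tilde\varepsilon)\|=o_P(1)$. Using (A.4) and the middle bound in (A.7), we obtain

$$\hat Ev=l+A\varepsilon+\bar Ut_1,\qquad \hat Fv=A^\top\varepsilon+\bar Ut_2,\qquad \|t_1\|+\|t_2\|=o_P(\tau^{-1}).\tag{A.14}$$

Both vectors have norm $O_P(1)$. We now make three replacements in (5), each with a sum of squared errors that is $o_P(1)$.

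- Replace $\hat\psi_i$ by $\varepsilon_i$, using $\max_i\|\hat\psi_i-\varepsilon_i\|^2\le\sqrt M\|\hat\psi-\varepsilon\|_4^2=o_P(1)$.
- Drop $t_1$ and $t_2$, using the second part of (A.6).
- Drop the diagonal blocks of $A$, using the first part of (A.6).

The result is

$$\sum_i\{v^\top\tilde g_i-\chi_i(A^\circ)\}^2+\sum_i\{v^\top g_i-\chi_i(A^{\rm s})\}^2=o_P(1).\tag{A.15}$$

By Lemma 4 and (A.4), both arrays $\chi_i$ have sums of squares $O_P(1)$ and maxima $o_P(1)$. The remaining claims now follow from Lemma 4, since

$$\mathrm{tr}(A^{\rm s}\Sigma A^{\rm s}\Sigma)=2v^\top Qv,\qquad \mathrm{tr}(A^{\circ\top}\Sigma A^{\rm s}\Sigma)=v^\top Qv.\qquad∎$$

**Proof of Theorem 1.** By (A.3) and (A.4), $\|\Omega^{-1/2}b\|\le C\sqrt K$. Hence $n\|\Omega^{-1/2}\bar g\|^2=O_P(K/n)=o_P(1)$, because $K/n\le MK/N$. Lemma 1 then gives $\hat S\succeq\Omega/2$ and $\hat\Omega\succeq\Omega/2$ with probability tending to one. It also gives $\max_i\|\hat S^{-1/2}(g_i-\bar g)\|=o_P(1)$.

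Put $y_i=\hat\Omega^{-1/2}g_i^*$. Their sum is $t=\hat\Omega^{-1/2}(n\bar g-\hat b)$, and Lemma 1 shows that $\|t\|^2=\zeta^\top\Omega^{-1}\zeta+o_P(1)$. By (8), $\sum_iy_iy_i^\top=I+tt^\top/n$ and $\max_i\|y_i\|=o_P(1)$. Since $\mathcal L$ is invariant under nonsingular linear maps, Lemma 6 yields

$$\ell^*(\theta_0)=\zeta^\top\Omega^{-1}\zeta+o_P(1)\Rightarrow\chi^2_d.\qquad∎$$

**Proof of Theorem 2.** Note that $\Omega\preceq L+2Q\preceq2\Omega$. Apply Lemmas 1 and 6 to $y_i=(L+2Q)^{-1/2}g_i$. For each $R$,

$$\min\{\ell(\theta_0),R\}=\min\{(\zeta+b)^\top(L+2Q)^{-1}(\zeta+b),R\}+o_P(1).\tag{A.16}$$

As a function of $\Omega^{-1/2}\zeta$, this quadratic form has ellipsoidal sublevel sets, and its matrix has eigenvalues in $[1/2,1]$. Weak convergence to $\mathcal N(0,I_d)$ is uniform over convex Borel sets (Ranga Rao, 1962). The shell on which the form lies within $\epsilon$ of $t$ has Lebesgue measure tending to zero with $\epsilon$, uniformly in the center and the matrix. Its Gaussian measure does the same. Take $R>t$, apply the conditional normal limit, and average over the covariates. ∎

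**Proof of Theorem 3.** *(i)* By Lemma 3, $L\succeq cNI$, $\|Q\|=o(N)$ and $\|b\|=o(\sqrt N)$. The claim follows from (A.16) and the last display in the proof of Theorem 1.

*(ii)* Here $\Sigma=\sigma_0^2\Gamma$, with $c\le\sigma_0^2\le C$. Since $B^\top\Gamma\Lambda=0$, we have $b=0$ and $A\Sigma A=0$. By (A.5),

$$\mathrm{tr}(A^\circ\Sigma A^\circ\Sigma)=-\sum_i\mathrm{tr}(A_{ii}\Sigma_{ii})^2=o(1).$$

Hence $\mathrm{tr}(A^{\circ\top}\Sigma A^\circ\Sigma)=v^\top Qv+o(1)$. By (A.15) and Lemma 4, $\sum_i(v^\top\tilde g_i)^2=1+o_P(1)$. Lemmas 1 and 6 give $\tilde\ell(\theta_0)\Rightarrow\chi^2_d$.

The law in Theorem 2 is now that of $\sum_k\lambda_kZ_k^2$, where $\lambda_k\in[1/2,1]$ are the eigenvalues of $(L+2Q)^{-1}(L+Q)$. The associated Rayleigh quotient is

$$1-\frac{v^\top Qv}{v^\top Lv+2v^\top Qv}.$$

Since $\|\Sigma\|\le C$, we have $v^\top Qv\asymp K^3\|v_\varphi\|^2$. So exactly $p$ of the weights equal one.

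In an identified model, $v^\top Lv\asymp N\|v\|^2$, and thus $1-\min_k\lambda_k\asymp K^3/(N+K^3)$. If $K^3/N\to0$, (A.16) gives $\ell=\ell^*+o_P(1)$. Otherwise the smallest weight is at most $1-c$ along a subsequence. Along it,

$$\liminf\mathbb P\{\ell(\theta_0)\le t\}\ge\mathbb P\{\chi^2_{d-1}+(1-c)\chi^2_1\le t\}>\mathbb P(\chi^2_d\le t).$$

Finally, suppose $N\|\eta_0'\|_\infty^2=o(K^3)$. When $v_\beta=0$,

$$v^\top Lv\le CN(\|\eta_0'\|_\infty^2+K^{2-2s})\|v\|^2=o(K^3)\|v\|^2.$$

Under Assumption 7(a) this uses $NK^{-2s}\to0$. Under Assumption 7(b) it uses $\|\eta_0'\|_\infty\ge c$, which follows from identification. The Rayleigh quotient thus tends to $1/2$ uniformly on a subspace of dimension $q-1$. By the Courant–Fischer theorem, so do the $q-1$ smallest weights.

*(iii)* Take $m_i=1$, $p=1$, $q=2$, $h(\xi)=\xi$ and $\sigma\equiv1$. Let $u$ be uniform on $[0,1]$, let $x$ and $w$ be uniform on $[-1,1]$, and let $Z_0$ be standard normal, all independent. Put $z=(u,w)^\top$, $\alpha_0=(1,0)^\top$ and

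$$Y=x+u+\{1+wf(u)/2\}^{1/2}Z_0,$$

where $f$ is continuous and $\|f\|_\infty\le1$.

This model is identified and satisfies Assumptions 1–7 with $s=2$. Assumptions 1–7 of Zhang et al. (2026) are also immediate. As $\eta_0(u)=u$ is a spline, their population equation vanishes at $\theta_0$ and has Jacobian $-I_2/3$ there. This gives their Assumption 8.

Let $\dot B$ and $A$ refer to the $\varphi$ coordinate, and let $\Theta=[wf(u)]$. Since $\mathrm{tr}A=0$ and $\Sigma=I+\Theta/2$,

$$2b_\varphi=\mathrm{tr}\{(B^\top B)^{-1}B^\top\Theta\dot B\}-\mathrm{tr}\{(B^\top B)^{-1}B^\top\Theta B(B^\top B)^{-1}B^\top\dot B\}.$$

We now take expectations over the covariates. The matrices $B^\top\Theta B$ and $B^\top\dot B$ have mean zero, and their Frobenius norms are $O_P(\sqrt n)$ and $O_P(K\sqrt n)$. The second trace is therefore $O_P(K^3/n)$.

Put $G=\int_0^1B(u)B(u)^\top du$. Then

$$\|(B^\top B)^{-1}-(nG)^{-1}\|_F=O_P(K^2n^{-3/2}),\qquad \|(nG)^{-1}\|_F\le CK^{3/2}/n.$$

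The matrix $B^\top\Theta\dot B$ has Frobenius norm $O_P(n\sqrt K)$, and it differs from its mean by $O_P(K\sqrt n)$. Replacing the two factors of the first trace by $(nG)^{-1}$ and that mean thus costs $O_P(K^{5/2}/\sqrt n)$. With $k_n(u)=B(u)^\top G^{-1}B(u)$ and $\mathbb Ew^2=1/3$, we obtain

$$b_\varphi=\frac1{12}\int_0^1f(u)k_n'(u)\,du+o_P(K^{3/2}).\tag{A.17}$$

On each knot interval $\mathcal J$, the function $k_n$ is a polynomial of degree six. By (A.1),

$$k_n^{(6)}=20\,B'''(u)^\top G^{-1}B'''(u)\ge cK^7.$$

Equivalence of norms on polynomials of degree five gives $\int_{\mathcal J}|k_n'|\ge c|\mathcal J|^6K^7\ge cK$. Hence $\int_0^1|k_n'|\ge cK^2$.

The linear functionals $f\mapsto(n+K^3)^{-1/2}\int fk_n'$ on $C[0,1]$ therefore have norms tending to infinity, because $K^4/n\to\infty$. By the uniform boundedness principle, they are unbounded at some fixed $f$ with $\|f\|_\infty\le1$. For this $f$, we have $\Omega_{\varphi\varphi}\le C(n+K^3)$, and (A.17) gives

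$$\|\Omega^{-1/2}b\|\ge|b_\varphi|/\Omega_{\varphi\varphi}^{1/2}\to\infty$$

in probability along a subsequence. Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** The proofs of Lemmas 1 and 3–5 and of Theorem 1 use the spline structure only through the conclusions of Lemma 2. We check those conclusions in each case.

*(i)* Rescaling columns of $B$ does not change the statistic, so use $B^+=(B,K^{-1/2}X_2)$. A superscript $+$ marks the associated matrices. The rows of $B^+$ are bounded. By Lemma 2(i)–(ii), its Gram matrix has eigenvalues of order $N/K$. Since $P^+-P$ is a projection of rank at most $p$,

$$\|(I-P^+)\dot B_v\|_F^2\ge(cNK^2-CNK)\|v_\varphi\|^2.$$

The other bounds in Lemma 2(ii) follow by minimizing the original ones over the coefficients of $X_2$.

For Lemma 2(iii), let $D_1$ contain the columns of $D$ belonging to $\theta_1$. Then $\Lambda^+D_1v_1=\Lambda D(v_1^\top,t^\top)^\top$ for some $t$. In an identified model, Lemma 2(ii) forces $\|t\|\le C\|v_1\|$. So Lemma 2(iii) is inherited, and the proof of Theorem 1 applies.

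*(ii)* Consider a nonrandom sequence $\theta_n=\theta_0+O(N^{-1/2})$, and mark quantities evaluated there by a subscript $n$. The indices move by $O(N^{-1/2})=o(1/K)$. By (A.1), whose upper bounds on derivatives persist within $1/K$ of $\mathcal U$,

$$\|B_n-B\|_F\le CK,\qquad \|\dot B_{n,v}-\dot B_v\|_F\le CK^2\|v_\varphi\|,\qquad \|D_n-D\|_F\le C.$$

Since $K^3/N\to0$, it follows that $\|P_n-P\|+\|\Lambda_n-\Lambda\|\to0$ and that Lemma 2(i)–(ii) holds at $\theta_n$. Entrywise,

$$\delta_n=\xi^0-X\beta_n-B_n\gamma^*=\delta-D_n(\theta_n-\theta_0)+O(1/N),$$

so $\|\delta_n\|_\infty\le CN^{-1/2}$. The proof of Lemma 1 therefore applies at $\theta_n$, provided the term involving $\delta_n$ is kept in (A.12).

Put $E_0=\Lambda D$ and $\mathcal I=E_0^\top\Gamma E_0$. The eigenvalues of $\mathcal I$ and $L$ have order $N$. Also $\|\Lambda_nD_n-E_0\|=o(\sqrt N)$ and $\|Q_n\|=O(K^3)=o(N)$. From (A.12), (A.14) and the proof of Theorem 1, at $\theta_n$,

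$$\sum_ig_i^*=E_0^\top\varepsilon-\mathcal I(\theta_n-\theta_0)+o_P(\sqrt N),\qquad \max_i\|g_i^*\|=o_P(\sqrt N),$$

$$\sum_ig_i^*g_i^{*\top}=L+o_P(N),\qquad \hat{\mathcal I}=\mathcal I+o_P(N).$$

A ball of radius $CN^{-1/2}$ contains a bounded number of lattice points. These four statements therefore also hold at the random point $(\theta_{1,0},\tilde\theta_2)$.

The matrix $\mathcal C=(I_{d_1},-\mathcal I_{12}\mathcal I_{22}^{-1})$ annihilates $\mathcal I(0^\top,t^\top)^\top$ for every $t$. By Lemma 6,

$$\mathcal L\{\hat{\mathcal C}g_i^*\}=(\mathcal CE_0^\top\varepsilon)^\top(\mathcal CL\mathcal C^\top)^{-1}(\mathcal CE_0^\top\varepsilon)+o_P(1).$$

Finally, $E_0^\top\varepsilon=\zeta+o_P(\sqrt N)$, $\Omega=L+o(N)$, and $\mathcal C$ depends only on the covariates. The conditional normal limit in Lemma 1 gives the limit $\chi^2_{d_1}$. ∎
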